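# Cost-biased linear–quadratic adaptive control of a scalar diffusion: Inconsistency and the absence of strong solutions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The conceptual scheme of Levanony and Caines minimizes the optimal linear–quadratic (LQ) cost at every instant, subject to a vanishing bound $\delta_t$ on the gradient of the log-likelihood. We show that for scalar plants no locally Lipschitz choice of $\delta_t$, random or not, makes the scheme consistent. For almost every plant, the estimates converge to a wrong limit on almost every path along which a causal controller eventually follows the scheme exactly. For deterministic $\delta_t=O(1/t)$ we construct such a controller, and its long-run cost is strictly suboptimal. If $\delta_t$ is deterministic, $t\delta_t$ is unbounded, and the initial estimate of the input coefficient is nonzero, the scheme has no strong solution for any plant. The cause is that ties between minimizers produce an equation of Tanaka type. We prove the same nonexistence for continuously updated optimistic control with a confidence ellipse of polylogarithmic radius.

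## I. INTRODUCTION

Cost-biased estimation was proposed by Kumar and Becker [11] as a remedy for the loss of identifiability in closed loop. Borkar [4] developed it for diffusions, and Campi and Kumar [5] for discrete-time LQ systems. Bittanti and Campi [3] and Abbasi-Yadkori and Szepesvári [1] studied the constrained, or optimistic, form, which selects the cheapest model in a confidence set. Without a remedy, certainty equivalence can fail to learn with positive probability, as Lai and Robbins [12] showed for a regression model (see also Keskin and Zeevi [9]).

Levanony and Caines [13] proposed a continuous-time LQ scheme in which the constraint is a bound $\delta_t\downarrow0$ on the gradient of the log-likelihood. Their Corollary 5.3 asserts consistency and optimality whenever a strong solution exists. Its proof uses Polderman's theorem [14] that the true plant is the cheapest of those indistinguishable from it in closed loop. However, the feasible sets shrink to a single point of the indistinguishable set, so the minimization never ranges over all of it. This gap does not by itself decide the matter, since the motion of the gain could supply the missing excitation.

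We settle the question for plants with one state and one input and for locally Lipschitz tolerances. Controllers may be randomized, and may act freely for a finite random time before they begin to follow the scheme. For Lebesgue-almost every plant we prove the following.

- On almost every path along which the scheme is eventually followed, the estimate converges to a wrong limit. If the limit is stabilizable, as [13] assumes, the long-run cost is strictly suboptimal (Theorem 6.3).
- If the limit has a nonzero input coefficient, then necessarily $\delta_t=O(1/t)$. Conversely, every deterministic tolerance of this order can be followed from a finite time on (Proposition 6.4).
- The optimistic scheme with radius $c_0(\log(t+2))^\kappa$ almost surely cannot be followed from any time on (Theorem 7.1).

Corollary 7.2 deduces that, when the initial estimate of the input coefficient is nonzero, there is no strong solution for any plant. This applies to the optimistic scheme and to deterministic tolerances with $t\delta_t$ unbounded, such as $(1+t)^{-\alpha}$ with $0<\alpha<1$.

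The mechanism is a tie between two feasible models whose gains make the same observation move the data in opposite directions. Near such a tie the controller must solve a perturbation of Tanaka's equation $dY=\operatorname{sgn}(Y)\,dx$, which has no solution adapted to $x$ [8, Section 5.3].

The closest precedent is due to Beneš, Karatzas and Rishel [2], who found a failure of strong existence for the optimal law of a Bayesian control problem with unknown gain. Cox and Robinson [6] give other examples arising in control. Fernholz, Ichiba, Karatzas and Prokaj [7] decide strong solvability for rank-based planar systems with piecewise constant coefficients. Here the coefficients vary and the controller may stop following the scheme, so we need a version of Tanaka's example that uses neither symmetry nor uniqueness in law. We must also show that the ties cannot be avoided, even after the sign of the input coefficient has been learned.

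Section II formulates the problem and Section III collects facts about the estimates. Section IV gives an exact normal form for the optimization. Section V shows that a causal law cannot meet a tie of the kind just described. Sections VI and VII apply this to the two schemes.

## II. PROBLEM STATEMENT

The plant is
$$dx_t=(a^*x_t+b^*u_t)\,dt+dw_t, \tag{II.1}$$
where $w$ is a standard Brownian motion and $x_0$ is fixed. Performance is the long-run average of $x^2+u^2$. For a model $\theta=(a,b)^T$, the optimal cost and gain are
$$J(\theta)=\frac1{\sqrt{a^2+b^2}-a},\qquad K(\theta)=bJ(\theta).$$
The model is stabilizable exactly when $J(\theta)<\infty$. Write $\phi=(x,u)^T$.

Let $Q$ be a measure under which $x$ is a Brownian motion and $\zeta$ is an independent random seed, and let $(\mathcal F_t)$ be generated by $\zeta$ and $x$. A *causal law* is a progressively measurable, locally square integrable $u$ such that
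$$\exp\Big(\int_0^t\theta\cdot\phi\,dx-\frac12\int_0^t(\theta\cdot\phi)^2dt'\Big)$$
is a $Q$-martingale for every $\theta$. This is the density on $\mathcal F_t$ of the closed-loop law $\mathbb P_\theta$. The martingale condition excludes explosion. It holds if $|u_t|\le C_T|x_t|$ on each $[0,T]$ with $C_T$ nonrandom [8, Corollary 3.5.16].

Given $G_0>0$ and $\hat\theta_0$, put
$$G_t=G_0+\int_0^t\phi\phi^Tdt',\qquad P_t=G_t^{-1},\qquad \hat\theta_t=(\hat a_t,\hat b_t)^T=P_t\Big(G_0\hat\theta_0+\int_0^t\phi\,dx\Big).$$
The initial values represent a ridge penalty or earlier data. The setting of [13], where the information matrix is positive definite at a time $t_0$, reduces to this one by conditioning on $\mathcal F_{t_0}$ and using Fubini's theorem.

The gradient of the log-likelihood is $G_t(\hat\theta_t-\theta)$, so the *conceptual scheme* is
$$\text{minimize }J(\theta)\quad\text{subject to}\quad |G_t(\theta-\hat\theta_t)|\le\delta_t. \tag{II.2}$$
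A *tolerance* $\delta$ is an adapted process whose paths are positive, locally Lipschitz and nonincreasing, with limit zero. The *optimistic scheme* is
$$\text{minimize }J(\theta)\quad\text{subject to}\quad(\theta-\hat\theta_t)^TG_t(\theta-\hat\theta_t)\le\gamma_t^2, \tag{II.3}$$
where $\gamma_t=c_0(\log(t+2))^\kappa$ and $c_0,\kappa>0$.

A law *obeys* a scheme at time $t$ if $u_t=-K(\theta_t)x_t$ for some minimizer $\theta_t$. Ties may be broken in any way. A *strong solution* is a causal law that almost surely obeys at almost every $t\ge0$. It is thus adapted to the observations, as [13] requires, apart from the seed that we also allow. We write $\mathcal O$ for the event that the law obeys at almost every sufficiently large $t$.

## III. LIMITS OF THE ESTIMATES

We use Bayesian embedding, as in [10, 13]. Under $\mathbb P$, let $\theta^*$ have law $N(\hat\theta_0,P_0)$ and let the observations have conditional law $\mathbb P_{\theta^*}$. A $\mathbb P$-a.s. statement holds $\mathbb P_{\theta^*}$-a.s. for Lebesgue-almost every $\theta^*$.

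By Bayes' formula the posterior at time $t$ is $N(\hat\theta_t,P_t)$. Hence $\hat\theta$ is an $L^2$-bounded martingale with a limit $\theta_\infty=(a_\infty,b_\infty)^T$, and
$$\text{given }\mathcal F_\infty,\quad\theta^*\sim N(\theta_\infty,P_\infty). \tag{III.1}$$
The innovation $d\nu=dx-\hat\theta\cdot\phi\,dt$ is a Brownian motion, and $d\hat\theta=P\phi\,d\nu$.

Introduce
$$S=G_{11},\qquad\bar k=-G_{12}/S,\qquad R=\det G/S,\qquad\ell=(\bar k,1)^T,\qquad L=|\ell|.$$
Then $P=e_1e_1^T/S+\ell\ell^T/R$, and $S$ and $R$ are nondecreasing. Put $dM=x\,d\nu$, so that $d\langle M\rangle=dS=x^2dt$. While $u=-kx$, with $\Delta=k-\bar k$,
$$d\bar k=\frac\Delta S\,dS,\qquad dR=\Delta^2dS,\qquad d\hat\theta=H\,dM,\qquad H=P\binom1{-k}=\frac{e_1}S-\frac{\Delta}R\,\ell. \tag{III.2}$$
On $\mathcal O$, Itô's formula and the strong law for $M$ give
$$\frac{dS}{dt}=x_t^2=t+2\int^t(\hat a-\hat bk)\,dS+o(S_t)+O(1). \tag{III.3}$$

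**Lemma 3.1.** Consider the part of $\mathcal O$ on which the feasible ellipses shrink to $\theta_\infty$ and $\theta_\infty$ is stabilizable. There, almost surely, $S_t/t$ has a positive finite limit, $k_t$ and $\bar k_t$ tend to $k_\infty=K(\theta_\infty)$, $R=o(S)$, and the average cost tends to $J(\theta_\infty)$. If also $R_\infty<\infty$, then $J(\theta_\infty)>J(\theta^*)$.

*Proof:* Continuity gives $k_t\to k_\infty$. Let $c=b_\infty k_\infty-a_\infty>0$. By (III.3), $dS/dt=t-(2c+o(1))S+O(1)$, so $S_t/t\to1/(2c)$. The average cost therefore tends to $(1+k_\infty^2)/(2c)=J(\theta_\infty)$. The claims on $\bar k$ and $R$ follow from (III.2).

The rest is Polderman's argument. If $R_\infty<\infty$, then by (III.1) $\theta^*-\theta_\infty$ is a.s. a nonzero multiple of $(k_\infty,1)^T$. Thus $J(\theta_\infty)$ is the cost of the gain $k_\infty$ on the true plant. If it equalled $J(\theta^*)$, we would have $k_\infty=K(\theta^*)$, and $K=bJ$ would give $b_\infty=b^*$, a contradiction. ∎

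In Sections VI and VII, estimates are pathwise and hold for almost every large $t$. Positive constants $c,C$, and those implicit in $O(\cdot)$ and $\asymp$, may depend on the path. Itô's formula is applied from an integer time until the law first disobeys on a set of positive measure or the data leave the domain of the functions used. The events considered are covered by the countably many events on which this stopping time is infinite.

## IV. GEOMETRIC PROPERTIES

We have $1/(2J(\theta))=\sup_k(bk-a)/(1+k^2)$, and for stabilizable $\theta$ the supremum is attained only at $K(\theta)$. The gains selected by either scheme are therefore the maximizers of $m(k)/(1+k^2)$, where $m(k)$ is the maximum of $bk-a$ over the ellipse. The formula for $P$ gives
$$m(k)=\hat bk-\hat a+\rho\sqrt{(k-k_c)^2+\varepsilon^2},$$
with the following parameters.

| Scheme | $\rho$ | $\varepsilon$ | $k_c$ |
|---|---|---|---|
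| (II.2) | $\delta L/R$ | $R/(SL^2)$ | $\bar k(1+\varepsilon)$ |
| (II.3) | $\gamma/\sqrt R$ | $\sqrt{R/S}$ | $\bar k$ |

Suppose $\varepsilon<1$. Let $v$ be the positive root of $(\hat b^2+\rho^2)v^2-2\hat av=1-\varepsilon^2$, and set
$$k^\circ=v\hat b,\qquad r=v\rho,\qquad Y=k^\circ-k_c,\qquad y=k-k_c.$$
The functions $v$ and $k^\circ$ are smooth in $(\hat\theta,\rho^2,\varepsilon^2)$. This includes the points $(\hat\theta,0,0)$ with $\hat\theta$ stabilizable, where they equal $J(\hat\theta)$ and $K(\hat\theta)$. Expansion shows that $2v\,m(k)-(1+k^2)=N(y)$, where
$$
\begin{aligned}
N(y)&=2Yy-Y^2-\big(\sqrt{y^2+\varepsilon^2}-r\big)^2\\
&=-(y-Y)^2-\varepsilon^2-r^2+2r\sqrt{y^2+\varepsilon^2}.
\end{aligned} \tag{IV.1}
$$
So both schemes maximize $N(y)/(1+k^2)$.

**Lemma 4.1.** Every maximizer satisfies $r\le2|y|+\varepsilon$ and
$$Y=\Psi(y)+\frac{kN(y)}{1+k^2},\qquad\Psi(y):=y-\frac{ry}{\sqrt{y^2+\varepsilon^2}}. \tag{IV.2}$$
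Suppose $r>\varepsilon$ and put $y_*=\sqrt{r^2-\varepsilon^2}$. If $Y\ne0$, every maximizer has the sign of $Y$. If $Y=0$, the maximizers are $\pm y_*$, and both are nondegenerate.

*Proof:* Equation (IV.2) is the first-order condition. The inequality is trivial for $r\le\varepsilon$, so let $r>\varepsilon$. The second line of (IV.1) gives $N(Y\pm y_*)\ge0$ when $\pm Y\ge0$. Hence $N\ge0$ at a maximizer, that is,
$$\big(\sqrt{y^2+\varepsilon^2}-r\big)^2\le2Yy-Y^2\le y^2.$$
This gives the inequality, the sign, and the maximizers at $Y=0$. At those maximizers $N=N'=0$ and $N''=-2y_*^2/r^2<0$. ∎

Let $g=\nabla_{\hat\theta}k^\circ$ and $\beta=g\cdot\ell$. Since $k_c$ has finite variation, the martingale part of $dY$ is $(s/S)\,dM$, where
$$s=S\,g\cdot H=g_1-\beta S\Delta/R.$$
If $\beta\ne0$, then
$$s=-\frac{\beta S}R(y-y_0),\qquad y_0=\frac{g_1R}{\beta S}+\bar k-k_c. \tag{IV.3}$$

The data are at a *reversing tie* if $\varepsilon<\min(1,r)$, $Y=0$, and $s$ has strictly opposite signs at the two maximizers. For $\beta\neq0$, the last condition says that $|y_0|<y_*$.

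## V. AN OBSTRUCTION OF TANAKA TYPE

**Lemma 5.1.** Work under $Q$. Let $\sigma\le\tau$ be bounded stopping times and $C\ge1$ a nonrandom constant. Let $Y,D$ be continuous adapted processes such that, on $[\sigma,\tau]$ when $\sigma<\tau$:

(a) $dY=p\,dx+q\,dt$, with $1/C\le|p|\le C$ and $|q|\le C$;

(b) $|Y|/C\le D\le C|Y|$;

(c) $D_t-D_{t'}\ge x_t-x_{t'}-C(t-t')$ whenever $Y$ has no zero in $[t',t]$.

Then almost surely $Y$ has no zero in $[\sigma,\tau)$.

*Proof:* The idea is that the sign of an excursion is decided in a very short time, and deleting that time hardly changes the path of $x$.

Let $\sigma_0$ be the first zero in $[\sigma,\tau)$, or $\infty$ if there is none. After $\tau$, set $D_t=D_\tau+x_t-x_\tau$ and $Y_t=Y_\tau D_t/D_\tau$ until $D$ vanishes, and keep both at zero afterwards. If $Y_\tau=0$, absorption is immediate. Conditions (a)–(c) persist up to the absorption time, which is a.s. finite.

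Fix $h>0$. Let $T$ be the first time after $\sigma_0$ at which $|Y|=h$, and put $I=1\{T<\infty,\ Y_T>0\}$. For $0<\alpha<h$ and $j\ge1$, let $\tau_j$ be the first time after $\sigma_{j-1}$ at which $|Y|=\alpha$, and let $\sigma_j$ be the next zero. Put $B_j=\{\tau_j<T\}$.

By (a), $\exp(\pm2C^3Y)$ are local submartingales. Optional stopping has two consequences. First, on $\{\sigma_{j-1}<T\}$ the probabilities
$$p_j^\pm=Q(\tau_j<\infty,\ Y_{\tau_j}=\pm\alpha\mid\mathcal F_{\sigma_{j-1}})$$
satisfy $p_j^\pm\le e^{2C^3\alpha}p_j^\mp$. For small $\alpha$, each is therefore at least a third of their sum. Second, from level $\alpha$ the process $|Y|$ reaches $h$ before zero with probability at most $C_h\alpha$. Hence
$$Q(T<\infty)\le C_h\alpha\sum_jQ(B_j).$$

Let $E_j$ be the event that $t\mapsto x_{\tau_j+t}-x_{\tau_j}-Ct$ reaches $Ch$ before $-\alpha/C$. Given $\mathcal F_{\tau_j}$, it has a constant probability $\pi\ge c_h\alpha$. On $B_j\cap E_j$, conditions (b) and (c) force $T<\sigma_j$. These events are therefore disjoint, and on the $j$th one $I=1\{Y_{\tau_j}>0\}$.

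Let $\psi(\zeta,x)\in[0,1]$ be measurable, and continuous in $x$ for locally uniform convergence. Let $x^j$ follow $x$ up to $\sigma_{j-1}$ and continue with the increments of $x$ after $\tau_j$. The strong Markov property gives, on $B_j$,
$$E\big[1_{E_j}\psi(\zeta,x^j)\mid\mathcal F_{\tau_j}\big]=\pi m_j,$$
where $m_j\in[0,1]$ is $\mathcal F_{\sigma_{j-1}}$-measurable. Therefore
$$
\begin{aligned}
\sum_jE\big[1_{B_j\cap E_j}|\psi(\zeta,x^j)-I|\big]
&=\pi\sum_jE\Big[1_{\{\sigma_{j-1}<T\}}\big(p_j^+(1-m_j)+p_j^-m_j\big)\Big]\\
&\ge\frac\pi3\sum_jQ(B_j)\ \ge\ \frac{c_h}{3C_h}\,Q(T<\infty).
\end{aligned}
$$

On $B_j\cap E_j$ the deleted interval lies in $[\sigma_0,T]$ and contains the last zero before $T$, and $|Y|\le\alpha$ throughout it. By (a), $Y$ is not constant on any subinterval of $[\sigma_0,T]$. The length of the deleted interval thus tends to zero with $\alpha$. Bounded convergence gives
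$$E|\psi(\zeta,x)-I|\ge\frac{c_h}{3C_h}\,Q(T<\infty).$$
But $I$ is a measurable function of $(\zeta,x)$, so such $\psi$ approximate it in $L^1$. Hence $Q(T<\infty)=0$ for every $h$, and $Y$ stays at zero after $\sigma_0$. By (a), $\sigma_0=\infty$ a.s. ∎

Let $\Lambda$ be the local time at zero of the process $Y$ of Section IV, so that $dY^+=1_{\{Y>0\}}dY+\frac12d\Lambda$.

**Proposition 5.2.** For either scheme and any causal law, the following holds almost surely on every open time interval where the law obeys almost everywhere. The data are never at a reversing tie while $x\ne0$, and $d\Lambda$ gives no mass to the times of reversing ties.

*Proof:* The assertion concerns finite horizons, so we may work under $Q$. Let $X=(x,\hat\theta,G,\delta)$, with $\gamma$ in place of $\delta$ for (II.3). Under the gain $k$,
$$dX=V_k(X)\,dx+(\text{locally bounded})\,dt,\qquad V_k=\big(1,\ xP(1,-k)^T,\ 0,\ 0\big).$$

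Fix a reversing tie with $x\ne0$. Its two maximizers are nondegenerate, and $N/(1+k^2)\to-1$ as $|k|\to\infty$, locally uniformly in $X$. In a small neighbourhood, every maximizer is therefore one of two smooth functions $k_\pm(X)$. By Lemma 4.1 it is $k_\pm$ when $\pm Y>0$.

Write $V_\pm=V_{k_\pm}$. The derivatives $V_\pm Y=xs/S$ are bounded away from zero and have opposite signs. Using $-x$ as the driving Brownian motion if necessary, assume $V_+Y>0>V_-Y$. Let $D_\pm$ be the flow time of $V_\pm$ from the hypersurface $\{Y=0\}$. After shrinking the neighbourhood, $D_\pm$ is smooth, $V_\pm D_\pm=1$, and $D_\pm$ is comparable with $|Y|$ on $\{\pm Y\ge0\}$. Put $D=D_\pm(X)$ on these two sets.

Let $\sigma$ be rational and $n$ an integer. Let $\tau\le\sigma+1$ stop the process as soon as $X$ is outside the neighbourhood, the Lipschitz constant of the radius on $[\sigma,t]$ exceeds $n$, or the law has disobeyed on a subset of $[\sigma,t]$ of positive measure. Itô's formula gives (a)–(c) of Lemma 5.1. Taking countably many neighbourhoods and all $\sigma,n$ proves the first assertion.

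It remains to show that $d\Lambda$ does not charge $\{x=0\}$. Localize so that all coefficients are bounded. Take a smooth $\chi\ge0$ supported in $[-1,1]$ with $\chi(0)=1$, and apply the Itô–Tanaka formula to
$$\alpha^2\chi(x/\alpha)\big(1-e^{-Y^+/\alpha^2}\big).$$
The local time term is $\frac12\int\chi(x/\alpha)\,d\Lambda$. Because the diffusion coefficient of $Y$ is $O(|x|)$, every other integrand, against $dt$ or $dx$, is $O(1_{\{|x|\le\alpha\}})$. Those integrals and the boundary terms tend to zero in probability as $\alpha\to0$. Thus $\int1_{\{x=0\}}d\Lambda=0$. ∎

## VI. THE CONCEPTUAL SCHEME

Up to the end of Lemma 6.2 we consider (II.2) under $\mathbb P$, on $\mathcal O\cap\{b_\infty\ne0\}$. By the symmetry $(b,u)\mapsto(-b,-u)$ we may take $b_\infty>0$, so that $k_\infty>0$.

The ellipses have diameter at most $2\delta|P|\to0$, so Lemma 3.1 applies. In particular $S\asymp t$, $r\asymp\rho\asymp\delta/R$ and $\varepsilon\asymp R/S$. The quantities $\Delta,Y,y,\rho,\varepsilon$ all tend to zero.

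Smoothness gives $k=K(\hat\theta)+O(\rho)$. It also shows that $k^\circ$ and $g$ differ from $K(\hat\theta)$ and $\nabla K(\hat\theta)$ by $O(\rho^2+\varepsilon^2)$. Since
$$\nabla K=\frac J{1+K^2}\,(2K,\ 1-K^2)^T,$$
we obtain $\beta\to J(\theta_\infty)$ and $g_1/\beta=2\bar k/L^2+O(|Y|+\rho+\varepsilon)$. Hence
$$y-Y=O(\rho+\varepsilon^2),\qquad y_0=\bar k\varepsilon+O\big(\varepsilon(|Y|+\rho+\varepsilon)\big). \tag{VI.1}$$
Together with $r\le2|y|+\varepsilon$ and the definition of $s$, this gives
$$|Y|+\rho+\varepsilon\asymp|\Delta|+\varepsilon\asymp\varepsilon(1+|s|),\qquad|H|=O\big((1+|s|)/S\big). \tag{VI.2}$$
In particular $\delta^2\le C(R^2\,dR/dS+R^4/S^2)$. Integrating against $dS$ over $[t/2,t]$ yields $R^3\ge c\delta^2S$, and so
$$S\delta/R^2\le C(S/\delta)^{1/3}\le C(S/\delta)^{1/2}. \tag{VI.3}$$

Define
$$Z=SY,\qquad W=\bar kS\Big(\varepsilon-\frac rL\Big)=\bar k\Big(\frac R{L^2}-\frac{v\delta S}R\Big),\qquad\eta=\frac R{\sqrt S}.$$
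The next lemma shows that $Z$ always faces a barrier. Either zero is a reversing tie, or the diffusion coefficient of $Z$ nearly vanishes on a strip close to $W$.

**Lemma 6.1.** For large $t$:

(a) if $Z=0$ and $W<-\eta$, the data are at a reversing tie;

(b) if $Z>0$ and $\eta\le Z-W\le2\eta$, then $s=O(S^{-1/2}+\varepsilon)$.

*Proof:* (a) The hypothesis gives $r-L\varepsilon\ge c\varepsilon S^{-1/2}$. Also $r>\varepsilon$ implies $R^2\le C\delta S$, so $\varepsilon=o(S^{-1/2})$ and $\varepsilon^2=o(r-L\varepsilon)$. By (VI.1), $|y_0|\le\bar k\varepsilon+o(r-L\varepsilon)$. On the other hand,
$$y_*-\bar k\varepsilon=\frac{r^2-L^2\varepsilon^2}{y_*+\bar k\varepsilon}\ge r-L\varepsilon.$$
Thus $|y_0|<y_*$.

(b) Here $-2\eta<W\le R/2$. It follows that $r\le(L+o(1))\varepsilon$, that $Y,y=O(\varepsilon)$, and that $N(y)=O(\varepsilon^2)$. Since $\Psi(\bar k\varepsilon)=W/S$, equation (IV.2) gives
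$$\Psi(y)-\Psi(\bar k\varepsilon)=O(\eta/S+\varepsilon^2). \tag{VI.4}$$

We claim that $y/\varepsilon\to k_\infty$ along these times. Take a sequence along which $(r,Y,y)/\varepsilon\to(\lambda,\xi,z)$. Then $\xi=k_\infty(1-\lambda/L_\infty)\ge0$, and by (IV.1) $z$ maximizes
$$2\xi z-\big(\sqrt{1+z^2}-\lambda\big)^2.$$
If $\xi>0$, clearly $z\ge0$. If $\xi=0$, then $\lambda=L_\infty>1$, and $z\ge0$ by Lemma 4.1. On $z\ge0$ the expression is a strictly concave function of $z^2$, because $(\xi,\lambda)\ne(0,0)$. It has a critical point at $k_\infty$, so $z=k_\infty$.

Between $y$ and $\bar k\varepsilon$ we therefore have $\Psi'\ge1-L_\infty^{-2}-o(1)\ge c$. By (VI.4) and (VI.1), $y-y_0=O(\eta/S+\varepsilon^2)$. Now use (IV.3). ∎

**Lemma 6.2.** Almost surely,
$$|Z|+R=O(S^{0.6}),\qquad\int^\infty S^{-0.54}(|Z|+R)^{-1.1}s^2\,dS<\infty. \tag{VI.5}$$

*Proof:* We first bound the drifts by the measure
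$$d\mu=\Big(\frac{1+s^2}S+\rho+\Delta^2+\varepsilon^2\Big)dS+(S/\delta)^{1/2}|d\delta|.$$
From (III.2), (VI.2) and (VI.3),
$$
\begin{aligned}
S|d(\rho^2)|&\le C\Big(\frac{S\delta}{R^2}|d\delta|+\rho^2|\Delta|\,dS+\frac{S\rho^2\Delta^2}R\,dS\Big)\le C\,d\mu,\\
S|d(\varepsilon^2)|+|d(R\bar k/L^2)|&\le C(\Delta^2+\varepsilon^2)\,dS\le C\,d\mu.
\end{aligned}
$$
Likewise $S|H|^2dS+dR+|d\eta|\le C\,d\mu$. Since $Z=S(k^\circ-\bar k)-R\bar k/L^2$ and $d(S\bar k)=k\,dS$, we obtain
$$dZ=S\,dk^\circ+(k^\circ-k)\,dS-d(R\bar k/L^2)=s\,dM+O(d\mu).$$
Let $s_W$ be the coefficient of $dM$ in $dW$. On $\{W>-2\eta\}$ we have $\delta S/R\le CR$, and hence $S/R\le C(S/\delta)^{1/2}$. Differentiating the second expression for $W$ gives, on this set,
$$dW=s_W\,dM+O(d\mu),\qquad s_W=O(R|H|)=O\big(\varepsilon(1+|s|)\big).$$

We next build a version of $|Z|$ whose corner is placed at the barrier. Fix a smooth convex $\Phi$ with $\Phi=0$ on $(-\infty,1]$ and $\Phi'=1$ on $[2,\infty)$. Set
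$$U=2R-Z+2\eta\,\Phi\Big(\frac{Z^+-W}\eta\Big)-2\eta\,\Phi\Big(\frac{-W}\eta\Big).$$
Then $0\le2R+|Z|-U\le2(W+2\eta)^+\le R+4\eta$. So $U\asymp|Z|+R$, and in particular $U\ge c$ and $U=o(S)$.

Let subscripts $1$ and $0$ denote evaluation at $(Z^+-W)/\eta$ and at $-W/\eta$. The Itô–Tanaka formula gives
$$
\begin{aligned}
dU={}&2\,dR+\big(2\Phi_1'1_{\{Z>0\}}-1\big)dZ-2(\Phi_1'-\Phi_0')\,dW+O(|d\eta|)\\
&+1_{\{Z>0\}}\eta^{-1}\big[\Phi_1''(s-s_W)^2-\Phi_0''s_W^2\big]dS+\Phi_0'S\,d\Lambda.
\end{aligned}
$$
The last term vanishes by Lemma 6.1(a) and Proposition 5.2. This is where adaptedness to the observations is essential. The coefficient of $dW$ vanishes outside $\{W>-2\eta\}$. The positive second-order term is confined to the strip of Lemma 6.1(b), where its density is at most $C\eta^{-1}(S^{-1}+\varepsilon^2)\le CS^{-1/2}$. Consequently
$$dU\le\tilde s\,dM+C\,d\mu+CS^{-1/2}dS,$$
where the inequality refers to the finite variation part. Outside the strip, $|\tilde s|\ge|s|-C\varepsilon(1+|s|)$. With Lemma 6.1(b), this gives $s^2\le C(\tilde s^2+S^{-1}+\varepsilon^2)$ everywhere.

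Put $F=U^{0.9}$. For a local martingale $\tilde M$,
$$dF\le d\tilde M-cU^{-1.1}s^2dS+CU^{-0.1}d\mu+CS^{-1/2}dS.$$
The terms of $d\mu$ are controlled as follows.

- Since $U=o(S)$, we have $s^2/S=o(s^2/U)$.
- By (VI.2), $\Delta^2+\varepsilon^2=o(U/S+\rho)$.
- By (VI.2), we can choose $C_1$ such that $\rho>C_1\varepsilon$ implies $|s|\ge1$. In that case $s^2\ge c(U/R)(S\rho/R)$ and $R^2/S\le C\delta$, so $\rho=o(s^2/U)$. Otherwise $\rho^2\le C_1\rho\varepsilon\le C/S$.

It follows that
$$dF\le d\tilde M-cU^{-1.1}s^2dS+o(F/S)\,dS+CS^{-1/2}dS+C(S/\delta)^{1/2}|d\delta|.$$
Now consider $S^{-0.54}F$. The derivative of the weight absorbs the term $o(F/S)$. The last two terms become integrable, since $\int^\infty S^{-1.04}dS$ and $\int^\infty\delta^{-1/2}|d\delta|$ are finite. As $F\ge0$, the continuous local martingale part is bounded below, and hence converges. Thus $S^{-0.54}F$ is bounded and its negative drift is integrable. These two facts are (VI.5). ∎

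**Theorem 6.3.** Consider (II.2) with any tolerance and any causal law. For Lebesgue-almost every $\theta^*$, the following holds $\mathbb P_{\theta^*}$-a.s. on $\mathcal O$. The estimates $\theta_t$ converge to $\theta_\infty$, and:

(i) $\theta_\infty\ne\theta^*$;

(ii) if $\theta_\infty$ is stabilizable, the average cost converges to $J(\theta_\infty)>J(\theta^*)$;

(iii) if $b_\infty\ne0$, then $\delta_t=O(1/t)$.

*Proof:* Convergence holds because the ellipses shrink. We first show that $R_\infty<\infty$ on $\mathcal O\cap\{b_\infty\ne0\}$. By (VI.5), $\int^\infty s^2S^{-1.2}dS<\infty$. If $R_\infty=\infty$, then
$$\frac1{R_t}=\int_t^\infty\frac{\Delta^2}{R^2}\,dS\le C\int_t^\infty\frac{1+s^2}{S^2}\,dS=O(S_t^{-0.8}).$$
This contradicts $R=O(S^{0.6})$.

By (III.1), the events $\{\theta_\infty=\theta^*\}$ and $\{P_\infty=0\}$ agree up to a null set. On them $R_\infty=\infty$ and $b_\infty=b^*\ne0$ a.s., which proves (i).

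In the situation of (ii), Lemma 3.1 shows that $S\to\infty$ and that $\bar k$ is bounded. Since $P_\infty\ne0$ by (i), we have $R_\infty<\infty$. Lemma 3.1 now gives (ii).

For (iii), suppose that $t\delta_t$ is unbounded. Since $R$ is bounded and $\delta$ is monotone, there are arbitrarily large $T$ such that $\rho>C_1\varepsilon$ throughout $[T/2,T]$. There $|s|\ge1$, and (VI.2) gives $|s|\ge c(|Z|+R)$. Each such interval contributes at least $cT^{0.46}$ to the finite integral in (VI.5), which is impossible. ∎

The next result shows that the event in Theorem 6.3 can have probability one, and that the rate in (iii) cannot be improved.

**Proposition 6.4.** Let $\delta$ be a deterministic tolerance with $\delta_t=O(1/t)$. There is a causal law for which, $\mathbb P$-a.s., $\mathcal O$ occurs and $\theta_\infty$ is stabilizable. If $\hat b_0\ne0$, then also $\mathbb P(b_\infty\ne0)>0$.

*Proof:* Suppose $J(\hat\theta)\rho<\varepsilon$, and let $\mu_0=\max_km(k)/(1+k^2)$. Then
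$$m''\le\rho/\varepsilon<1/J(\hat\theta)\le2\mu_0.$$
Thus $m(k)-\mu_0(1+k^2)$ is strictly concave. The selected gain is unique and smooth in the data, and the scheme has a local strong solution.

In stage $j=1,2,\dots$, follow this solution as long as
$$|\hat\theta|+J(\hat\theta)<\min(j,t),\qquad J(\hat\theta)\rho<\varepsilon/2. \tag{VI.6}$$
When (VI.6) fails, possibly at once, probe: choose $k\in\{-1,1\}$ with $k\bar k\le0$, and hold it until $S$ has increased by one. Then begin the next stage. Stages cannot accumulate, and the gains are bounded by a nonrandom constant on each finite horizon. This therefore defines a causal law.

Every probe ends, by (III.3), which holds for any linear feedback. During a probe $S\Delta$ is constant, so $R$ increases by at least $(S_0/(S_0+1))^2$.

Suppose there are infinitely many probes. Then $R\to\infty$, so $b_\infty=b^*\ne0$ a.s. The gains outside the probes converge to $K(\theta_\infty)$, and $\bar k$ is bounded. The probes contribute $O(R)$ to $S$, so (III.3) gives $S\le C(t+R)$. Hence $\rho/\varepsilon=\delta SL^3/R^2\to0$, and (VI.6) eventually holds forever. This is a contradiction.

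There is thus a final stage, and the bound on $J(\hat\theta)$ in that stage makes $\theta_\infty$ stabilizable. The last assertion follows from $\mathbb E\,b_\infty=\hat b_0$. ∎

## VII. THE OPTIMISTIC SCHEME AND STRONG SOLUTIONS

A natural repair of (II.2) is to replace its constraint by a confidence ellipse. The obstruction of Section V then always applies.

**Theorem 7.1.** Consider (II.3) with any causal law. Then $\mathbb P_{\theta^*}(\mathcal O)=0$ for Lebesgue-almost every $\theta^*$.

*Proof:* Work under $\mathbb P$ on $\mathcal O$. For this scheme $y=\Delta$.

*Step 1: the ellipses shrink.* If $R_\infty=\infty$, then $b_\infty=b^*\ne0$. If $R_\infty<\infty$, the ellipse contains a point with $|b|\ge c\gamma$ and $|a|\le C\gamma$. In both cases $J(\theta_t)$ is bounded, so $|k|,|\bar k|\le C\gamma$. By (III.3), $dS/dt\ge t-C\gamma S$. Integration over $[t/2,t]$ gives $S\ge ct/\gamma$, so $\gamma=S^{o(1)}$.

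Suppose that $R_t\le S_t^{1/4}$ at a large time $t$. While $S$ grows from $S_t/2$ to $S_t$, we have $\varepsilon=O(S_t^{-3/8})$ and $v\ge c/(1+\rho)$, so $r\ge cS_t^{-1/8}$. Lemma 4.1 gives $|y|\ge cS_t^{-1/8}$. Then $R_t\ge cS_t^{3/4}$, a contradiction.

Thus $R>S^{1/4}$ eventually, and $\gamma^2|P|\to0$. It follows that $\theta_\infty=\theta^*$, and Lemma 3.1 applies. As in Section VI, $r\asymp\rho$, $\beta\to J(\theta^*)$ and $y-Y=O(\rho+\varepsilon^2)$. Lemma 4.1 also gives $\gamma^2\le C(R\,dR/dS+R^2/S)$. Integrating over $[t/2,t]$ yields $R^2\ge c\gamma^2S$, that is, $\rho=O(\varepsilon)$.

*Step 2: $Y=o(\varepsilon)$.* The $i$th coordinate of $\hat\theta$ is a Brownian motion run with the clock $P_{ii}(0)-P_{ii}(t)$, and $P_{ii}(t)\le C/R$. The local law of the iterated logarithm at the fixed time $P_{ii}(0)$ gives
$$|\hat\theta-\theta^*|=O\big(\sqrt{\log\log R/R}\big)=o(\rho).$$
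Hence $k^\circ-k_\infty=o(\varepsilon)$. The second line of (IV.1) gives $N(y)=o(\varepsilon)$, so by (IV.2)
$$k-k^\circ=y-Y=\frac{ry}{\sqrt{y^2+\varepsilon^2}}+o(\varepsilon). \tag{VII.1}$$

Put $\bar Z=S(k_\infty-\bar k)=SY+o(S\varepsilon)$, so that $d\bar Z/dS=k_\infty-k$. Fix $\alpha>0$. At large times with $|\bar Z|>\alpha S\varepsilon$, the numbers $\bar Z$, $Y$ and $y$ have the same sign. For $y$, this follows from Lemma 4.1 if $r>\varepsilon$, and from (VII.1) if $r\le\varepsilon$. At these times $d|\bar Z|/dS\le o(\varepsilon)$.

On the other hand, $S\varepsilon=\sqrt{RS}\to\infty$ and $d(S\varepsilon)/dS\ge\varepsilon/2$. Hence $|\bar Z|\le\alpha S\varepsilon$ eventually. As $\alpha$ is arbitrary, $Y=o(\varepsilon)$.

*Step 3: the ties are reversing.* Divide (IV.1) by $\varepsilon^2$ and pass to subsequential limits. Step 2 shows that the maximizers satisfy $y^2=(r^2-\varepsilon^2)^++o(\varepsilon^2)$. The bounded quantity
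$$\Gamma=J(\theta^*)^2c_0^2(\log S)^{2\kappa}S/R^2=(1+o(1))\,r^2/\varepsilon^2$$
therefore obeys
$$\frac{d\log\Gamma}{d\log S}=1-\frac{2y^2}{\varepsilon^2}+o(1)=1-2(\Gamma-1)^++o(1).$$
So $\Gamma\to3/2$. Consequently $|y|\sim y_*\sim\varepsilon/\sqrt2$ and $\varepsilon\asymp\gamma^{1/2}t^{-1/4}$. By (IV.3), $y_0=O(\varepsilon^2)$ and $|s|\asymp1/\varepsilon$. Every sufficiently late zero of $Y$ is thus a reversing tie.

*Step 4: contradiction.* Let $Z=SY$. Then $dZ=S\,dk^\circ+(k^\circ-k)\,dS$, and
$$S\,dk^\circ=s\,dM+O(1/R)\,dS+O(\varepsilon^2)(dS+dt).$$
The error terms integrate to $O(\gamma\sqrt t)=o(S\varepsilon)$. By Proposition 5.2, $Z$ eventually accumulates no local time at zero. Its late zeros form a $dS$-null set, because $s\ne0$. Tanaka's formula, Lemma 4.1 and (VII.1) give
$$|Z_t|=\int^t\operatorname{sgn}(Z)\,s\,dM-\int^t\big(2^{-1/2}+o(1)\big)\varepsilon\,dS+o(S_t\varepsilon_t).$$
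The second integral is at least $cS_t\varepsilon_t\asymp\gamma^{1/2}t^{3/4}$. The first has quadratic variation $O(t^{3/2}/\gamma)$, so it is $o(\gamma^{1/2}t^{3/4})$ by the law of the iterated logarithm. The right side is eventually negative, which is impossible. ∎

The exceptional set of plants disappears when we ask for a strong solution.

**Corollary 7.2.** Let $\hat b_0\ne0$. Consider either (II.3), or (II.2) with a deterministic tolerance such that $\sup_t t\delta_t=\infty$.

(i) The scheme has no strong solution, for any plant.

(ii) Let $u^n$ recompute a minimizer at the multiples of $1/n$ and hold its gain in between. No subsequence of $(u^n)$ converges in $Q$-probability in $L^2_{\rm loc}[0,\infty)$.

*Proof:* We show that no progressively measurable, locally square integrable $u$ obeys at almost every time, $Q$-a.s. Since each $\mathbb P_\theta$ is equivalent to $Q$ on finite horizons, this implies (i).

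Suppose that such a $u$ exists, and take $\hat b_0>0$. Let $\tau$ be the exit time of $\hat\theta$ from $\{|\theta|<A,\ b>\hat b_0/2\}$, and replace $u$ by zero after $\tau$. Before $\tau$ we have $J(\theta_t)\le J(\hat\theta_t)$, so the gains are bounded by a nonrandom constant on each finite horizon. The modified input is therefore a causal law.

Under its measure $\mathbb P$, the variable $\hat\theta_\tau$ has mean $\hat\theta_0$ and covariance at most $P_0$. By Cantelli's inequality, the probability of exit through $b=\hat b_0/2$ is bounded away from one, uniformly in $A$. By Chebyshev's inequality, the probability of exit through $|\theta|=A$ is $O(A^{-2})$. Thus $\mathbb P(\tau=\infty)>0$ for large $A$. On this event $\mathcal O$ occurs and $b_\infty\ne0$, contrary to Theorem 6.3(iii) or Theorem 7.1.

For (ii), suppose that a subsequence has a limit $u$, which we may take progressively measurable. Along a further subsequence, the statistics $(\hat\theta^n,G^n)$ converge a.s. locally uniformly to those of $u$, and $u^n_t\to u_t$ for almost every $t$. The function $1/J$ is continuous, so limits of minimizers over converging ellipses are minimizers. Hence $u$ obeys at almost every time, which has just been excluded. ∎

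*Remark:* These results concern exact minimization in continuous time. Part (ii) denies the sampled versions a pathwise limit, but makes no claim about their performance. We also make no claim for plants of higher dimension. Those have more than one noise source, and Prokaj [15] showed that an independent additive noise restores strong solvability of Tanaka's equation.
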